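# THE PRICE OF TV-STABLE UNLEARNING IN LINEAR MDPS OF UNBOUNDED SCALE

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) obtains exact unlearning in linear Markov decision processes with retraining probability $\rho$ and regret of order $\sqrt{K/\rho}$ over $K$ episodes. That work also replaces the customary total-mass normalization by a stronger norm bound. We determine what happens when this bound is dropped, for learners that know the feature map but not the set of states that can occur. Let the initial states be independent, with densities at most $C$ relative to an unknown distribution. For fixed dimension $d\ge4$, fixed horizon $H\ge2$, two actions and $C\ge2$, the minimax expected regret of $\rho$-TV-stable learners is $\widetilde\Theta(\min\{K,\sqrt{CK/\rho}\})$. In this class, therefore, the cost of stability cannot be made additive. The upper bound comes from an exact learner–unlearner pair that retrains with probability $\rho$, needs no norm bound, and has expected regret $\widetilde{\mathcal O}(d^2H^{5/2}\sqrt{CK/\rho})$. In contrast, every learner whose policies have bounded KL sensitivity, including the Gaussian learner of Anonymous (2026), has linear worst-case regret in this class, even with i.i.d. initial states.

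## 1 Introduction

A reinforcement learner that serves one user per episode may later be asked to forget one of them. The request is cheap if the deployed policies can usually be kept. Keeping them with probability $1-\rho$ requires the learner to be $\rho$-TV-stable, and stability costs regret. In tabular MDPs the cost is an additive term of order $1/\rho$ (Nguyen-Tang & Arora, 2026). In linear MDPs, Anonymous (2026) proves the bound
$$\widetilde{\mathcal O}\big(dH^{3/2}\sqrt K+d^2H^3\sqrt{K/\rho}+d^9H^8/\rho\big)\tag{1}$$
and leaves open whether its dependence on $\rho$ is optimal.

The same paper makes a second, apparently unrelated, observation. Earlier analyses normalize the transition measures by their total mass, but their proofs use a bound on the integral of every bounded function. An example shows that the first condition does not imply the second, so (1) is proved under the second. In that example the large coordinate of the measure multiplies a feature that is identically zero. It does not show whether the stronger condition matters for learning or unlearning.

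We show that the two questions are connected. Throughout, the learner can evaluate the features but is not told which states can occur. Our contributions are as follows.

- **A multiplicative lower bound.** Under the total-mass condition, with initial distributions that drift within a constant density ratio $C>1$, every $\rho$-TV-stable learner has regret $\Omega(H\min\{K,\sqrt{dK/\rho}\})$. With unrestricted initial states, every learner has linear regret (Theorem 1).
- **A barrier to Gaussian perturbation.** The same bound holds with $\rho=\delta$ for learners whose policies are $(\varepsilon,\delta)$-differentially private, however large $\varepsilon$ is. Hence bounded KL sensitivity, from which Anonymous (2026) derives stability, forces linear regret under the total-mass condition (Theorem 2, Corollary 1).
- **A matching learner and unlearner.** An exact pair attains the lower bound in $K$, $\rho$ and $C\ge2$, up to logarithmic factors, without any norm bound (Theorem 3).

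The hard instances have very large norm. Under the norm bound assumed for (1), our lower bound is only additive, and we do not claim that (1) is optimal there.

**Overview of Techniques.** Two feature coordinates can hide an arbitrarily long sequence of bits. The features of the $\ell$-th state reveal the first $\ell-1$ bits, and its optimal action is the $\ell$-th bit. A stable learner needs about $1/\rho$ visits to learn each bit. A drift with constant density ratio can present $J$ such states in turn, each for $K/J$ episodes and with probability about $1/J$. Taking $J\approx\sqrt{\rho K}$ makes each state disappear before it is learned, at a total cost of $\sqrt{K/\rho}$. For private learners, Ramsey's theorem and a martingale estimate show that each user contributes only about $2\delta$ to the prediction of a bit.

For the upper bound, we express all features in terms of $2d$ observed ones, which gives a normalized surrogate MDP. The difficulty is that exploration keeps reaching states that these features do not represent. After the first stage, the low rank of the transitions allows only polylogarithmically many such events in $K$. At the first stage there can be polynomially many, and we distribute the affected episodes over a binary tree of learners. Subsampling then provides stability and exact unlearning.

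## 2 Related Work

**Unlearning and stability.** Ullah et al. (2021) introduced TV stability for exact unlearning, including the subsampling device that we use. Nguyen-Tang & Arora (2026) brought it to reinforcement learning, with upper and lower bounds that are additive in $1/\rho$. We adopt the user model of that paper and of Anonymous (2026).

**Private linear bandits.** Shariff & Sheffet (2018) obtained regret of order $\sqrt{K/\varepsilon}$. For bounded parameters, the privacy cost is now known to be additive, both with i.i.d. contexts (Chen et al., 2025) and with adversarial ones (Zhou, 2026). Our hard instances are linear contextual bandits. They show that, for learners with private policies, such bounds cannot be made independent of the parameter norm.

**Unbounded parameters and smoothed data.** Chen et al. (2026) show that norm-free online linear regression has linear regret in dimension at least two, and that smoothness restores sublinear regret. Block et al. (2024) and Blanchard (2024) study smoothed learning with an unknown base measure. The latter is closest to our work: it establishes the rate $\sqrt{CK}$ for VC classes, without a stability constraint. Our drift schedule and dyadic restarts follow ideas from these two papers. We add the dependence on $\rho$, the embedding in linear MDPs, and the treatment of states reached through the learner's own exploration.

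**Ramsey arguments in privacy.** Thresholds on infinite domains cannot be learned privately (Bun et al., 2015; Alon et al., 2019; Fioravanti et al., 2024). We borrow homogeneous sets and binary search from Alon et al. (2019). Our estimate keeps the linear dependence on $\delta$ for every finite $\varepsilon$, which is needed for a tight regret bound.

## 3 Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\iota=\log(4dHK|\mathcal A|)$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\iota$ only. The letter $c$ denotes a positive universal constant. We assume $K\ge2$.

### 3.1 Linear MDP

The learner knows a measurable space $\mathcal X$, a finite action set $\mathcal A$, features $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$, and rewards $r_h:\mathcal X\times\mathcal A\to[0,1]$ for $h\in[H]$. The MDP lives on an **unknown** measurable set $\mathcal S\subseteq\mathcal X$.

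**Assumption 1 (Linearity).** *For each $h$ there are a vector $\mu_h$ of $d$ finite signed measures on $\mathcal S$ and a vector $\theta_h\in\mathbb R^d$ such that, for all $s\in\mathcal S$ and $a\in\mathcal A$,*
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle .$$

The MDP is *total-mass normalized* if $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\mu_h(\mathcal S)\|_2\le\sqrt d$. It has *scale at most $B$* if, in addition, $\|\int f\,\mathrm d\mu_h\|_2\le B\sqrt d$ for every measurable $f:\mathcal S\to[0,1]$. Anonymous (2026) assumes $B=1$.

**Assumption 2 ($C$-smooth initial states).** *The initial states $s_1^k\sim\nu_k$ are independent, and $\nu_k\le C\nu$ for all $k$ and some probability measure $\nu$ on $\mathcal S$. Neither $\nu$ nor $C$ is known.*

The case $C=1$ is i.i.d. Every fixed sequence of initial states is $K$-smooth. With $V_1^\pi$ the expected return of $\pi$ and $V_1^\star$ the optimal return,
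$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Remark 1.** The algorithms of Jin et al. (2020), He et al. (2023) and Anonymous (2026) evaluate features only at visited states, so they operate in this model. Our lower bounds do need $\mathcal S$ to be unknown. A learner that can search all of a finite $\mathcal S$ can use Lemma 1 to restore $B=1$ in dimension $2d$.

### 3.2 Stability and exact unlearning

A user is a response tree, which specifies an initial state and the states that follow each action sequence. Regret is measured on independent users whose branches follow the MDP. Stability and exactness are required on all user sequences.

The learner chooses $\pi^k$ from the first $k-1$ trajectories and its own randomness. A policy may depend on the initial state of its episode. The output consists of $\pi^{1:K}$ and the retained metadata. An *oracle call* runs one policy on one user.

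**Definition 1 (Exact unlearning).** *An unlearner receives the learner's output, a position $k$ and a replacement user $z'$, and may make oracle calls. It is exact if its result has the law of the learner's output on the sequence with $z'$ in position $k$.*

**Definition 2 (Stability).** *Let $P,P'$ be the laws of $\pi^{1:K}$ on two user sequences that differ in one position. A learner is $(\varepsilon,\delta)$-stable if $P(E)\le e^\varepsilon P'(E)+\delta$ for all such pairs and all events $E$. It is $\rho$-TV-stable if it is $(0,\rho)$-stable. Its KL sensitivity is the supremum of $D_{\rm KL}(P\|P')$ over such pairs.*

Suppose an exact unlearner keeps the policies with probability at least $1-\rho$ on every request. It then couples $P$ and $P'$ with disagreement probability at most $\rho$, so its learner is $\rho$-TV-stable. Our lower bounds apply to every such pair, whatever metadata it retains.

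## 4 A Family of Hard Linear MDPs

Let $d\ge4$, $m=d-3$ and $\mathcal A=\{-1,1\}$. The space $\mathcal X$ consists of two special states $x_+,x_-$ and the ball of radius $1/2$ in $\mathbb R^{m+1}$, with standard basis $e_0,\dots,e_m$. Set
$$\phi(x_+,a)=(1,0,\mathbf 0),\qquad\phi(x_-,a)=(0,1,\mathbf 0),\qquad\phi(s,a)=(\tfrac12,\tfrac12,as).$$
The reward at every stage is the first coordinate of $\phi$.

Fix a depth $L$ and signs $\sigma\in\{-1,1\}^{L\times m}$. For a *level* $\ell\in[L]$ and a *coordinate* $i\in[m]$, define
$$\tau_{\ell,i}=\sum_{l\le\ell}\sigma_{l,i}4^{-l},\qquad s_{\ell,i}=4^{\ell-L-1}(e_i-\tau_{\ell-1,i}e_0),\qquad w=4^L\Big(e_0+\sum_i\tau_{L,i}e_i\Big),$$
where $\tau_{0,i}=0$. The state $s_{\ell,i}$ depends only on the signs $\sigma_{l,i}$ with $l<\ell$. Moreover,
$$\langle s_{\ell,i},w\rangle=\frac14\sum_{l=\ell}^L\sigma_{l,i}4^{\ell-l},\qquad\text{so}\qquad\sigma_{\ell,i}\langle s_{\ell,i},w\rangle\in[\tfrac16,\tfrac13].\tag{2}$$

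Let $\mathcal S=\{x_+,x_-\}\cup\{s_{\ell,i}\}_{\ell,i}$. At every stage, let $\mu_h$ have exactly two atoms:
$$\mu_h(\{x_+\})=(1,0,w),\qquad\mu_h(\{x_-\})=(0,1,-w).$$

**Proposition 1.** *This is a total-mass normalized linear MDP of scale at most $4^L$. In an episode that starts at $s_{\ell,i}$, the first action $-\sigma_{\ell,i}$ incurs regret at least $(H-1)/3$.*

*Proof.* Both special states are absorbing. From any other $s\in\mathcal S$, the next state is $x_\pm$ with probability $\frac12\pm a\langle s,w\rangle$, which is valid by (2). We have $\|\phi\|_2\le1$, $\|\theta_h\|_2=1$ and $\mu_h(\mathcal S)=(1,1,\mathbf 0)$. For $f$ with values in $[0,1]$,
$$\Big\|\int f\,\mathrm d\mu_h\Big\|_2^2\le2+16^L(1+m/9)\le16^Ld.$$
The values of the two first actions differ by $2(H-1)|\langle s_{\ell,i},w\rangle|$, and (2) gives the last claim. □

## 5 A TV-Stable Learner and Its Unlearner

### 5.1 Frames and surrogate MDPs

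A *frame* $F$ is a list of $2d$ state–action pairs $(s_i,a_i)$, with repetitions allowed. It *covers* a state $s$ if, for every action $a$,
$$\phi(s,a)=\sum_{i=1}^{2d}\psi_i\,\phi(s_i,a_i)\quad\text{for some }\psi\text{ with }\|\psi\|_2\le1 .$$
Let $\psi_F(s,a)$ be the solution of least norm, and let $U(F)$ be the set of uncovered states. We also allow an empty frame, which covers nothing. For a finite nonempty set $Y$ of states, Lemma 1 gives a frame $\mathrm{Frame}(Y)$, drawn from $Y\times\mathcal A$, that covers $Y$. Let $\mathrm{Frame}(\emptyset)$ be empty.

Frames $F_1,\dots,F_H$ with states in $\mathcal S$ define a *surrogate MDP* on $\mathcal S\cup\{\top\}$. At stage $h$:

- A state covered by $F_h$ keeps its rewards and transitions and has features $(\psi_{F_h}(s,a),0)$.
- Every other state, including $\top$, has features $(\mathbf 0,1)$, earns reward $1$ and moves to $\top$.

This optimistic truncation is in the style of Brafman & Tennenholtz (2002). A real trajectory determines a surrogate trajectory by replacing everything after its first uncovered state with $\top$. An episode *escapes* if it visits a state in $U(F_h)$ at some stage $h$.

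By Assumption 1, the surrogate is a linear MDP of dimension $2d+1$. Its measures are the probability measures $P_h(\cdot\mid s_i,a_i)$ and the point mass at $\top$. Its reward parameters are $r_h(s_i,a_i)$ and $1$. For an empty frame, take the unused coordinates to be zero. Thus the surrogate has scale at most $1$, whatever the scale of the real MDP.

### 5.2 The learner

We use LSVI-UCB (Jin et al., 2020), tuned as in Lemma 4. All ties are broken by fixed rules.

**Algorithm 1: LOCAL$(F_1)$**, for initial states covered by $F_1$.

1. Start with empty frames $F_2,\dots,F_H$ and a copy of LSVI-UCB for the surrogate.
2. In each episode, follow the policy of the current copy and give it the surrogate trajectory.
3. After every $d$-th escape, set $F_h=\mathrm{Frame}(Y_h)$ for each $h\ge2$, where $Y_h$ contains all stage-$h$ states that this local learner has seen. Start a new copy of LSVI-UCB.

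**Algorithm 2: CORE.** Let $F^{(u)}$ be $\mathrm{Frame}$ applied to the first $u$ initial states that CORE has received. Let $u_j(t)=2^j\lfloor(t-1)/2^j\rfloor$. Each dyadic interval $(u,u+2^j]$ has its own copy of LOCAL$(F^{(u)})$. In the $t$-th episode:

1. Find the largest $j\ge0$ such that $F^{(u_j(t))}$ covers the initial state. Call it the *height* of the episode.
2. Assign the episode to the local learner of $(u_j(t),u_j(t)+2^j]$. If no such $j$ exists, follow a fixed policy.

**Algorithm 3: STABLE-LEARN$(\rho)$.** Draw independent bits $\xi_k\sim\mathrm{Bernoulli}(\rho)$. In episode $k$, deploy the policy that CORE would use next. If $\xi_k=1$, store the trajectory and advance CORE. Otherwise discard the trajectory. The metadata consists of the bits and the stored trajectories.

### 5.3 The unlearner

**Algorithm 4: UNLEARN$(k,z')$.** If $\xi_k=0$, change nothing. Otherwise erase the stored trajectories from position $k$ onward. Rerun CORE from that point on the selected users, with the same bits and with $z'$ in position $k$.

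## 6 Main Results

The first two theorems use the features and rewards of Section 4. The proofs of the three theorems are in Appendices B, C and D.

**Theorem 1 (TV-stable learners).** *Let $d\ge4$, $H\ge2$, $C\ge1$, $B\ge4$ and $0<\rho\le1$. For every $\rho$-TV-stable learner in the model of Section 3, there is a total-mass normalized linear MDP with two actions, scale at most $B$ and $C$-smooth initial states on which*
$$\mathbb E\,\mathrm{Regret}(K)\ge cH\min\Big\{K,\ \frac d\rho+\sqrt{\frac{(C-1)dK}{\rho}},\ \frac{d\log B}{\rho}\Big\}.$$

**Theorem 2 (Private learners).** *Let $d\ge4$, $H\ge2$, $C\ge1$, $0\le\varepsilon<\infty$ and $0<\delta\le1$. For every $(\varepsilon,\delta)$-stable learner in the model of Section 3, there is a total-mass normalized linear MDP with two actions and $C$-smooth initial states on which*
$$\mathbb E\,\mathrm{Regret}(K)\ge cH\min\Big\{K,\ \frac d\delta+\sqrt{\frac{(C-1)dK}{\delta}}\Big\}.$$
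*The constant does not depend on $\varepsilon$, although the scale of the instance does.*

**Corollary 1 (KL sensitivity).** *In the setting of Theorem 2, every learner with finite KL sensitivity has expected regret at least $cHK$ on some total-mass normalized instance with i.i.d. initial states. This includes Algorithm 1 of Anonymous (2026), for any positive noise scales, shift and confidence radii.*

**Theorem 3 (Exact unlearning without norm bounds).** *Let $0<\rho\le1$.*

1. *Algorithm 3 is $\rho$-TV-stable, and Algorithm 4 is exact for it. A request causes retraining with probability $\rho$ and uses at most $\rho+\rho^2K$ oracle calls in expectation.*
2. *Under Assumptions 1 and 2 alone,*
$$\mathbb E\,\mathrm{Regret}(K)=\mathcal O\big(d^2H^{5/2}\iota^3\sqrt{CK/\rho}\big).$$

Regret is always at most $HK$, so these theorems give the following rate.

**Corollary 2 (Minimax rate).** *Fix $d\ge4$ and $H\ge2$, and let $C\ge2$. Over total-mass normalized linear MDPs with two actions, unknown $\mathcal S$ and $C$-smooth initial states, the minimax expected regret of $\rho$-TV-stable learners is*
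$$\widetilde\Theta\big(\min\{K,\sqrt{CK/\rho}\}\big).$$
*The rate is the same for $(\varepsilon,\rho)$-stable learners, for every finite $\varepsilon$.*

**Remark 2 (How large the scale must be).** For fixed $d$ and $C>1$, Theorem 1 reaches $\sqrt{K/\rho}$ once $\log B$ is of order $\sqrt{\rho K}$. Below that point it gives $\Omega(\log B/\rho)$. The scale in Theorem 2 comes from Ramsey's theorem and is far larger.

**Comparison with prior work.** Every learner is $1$-TV-stable. Theorem 1 with $\rho=1$, $C=K$ and $B=4^K$ therefore gives regret $\Omega(HK)$ for all learners in our model. So the concern of Anonymous (2026) about normalization reaches beyond the earlier proofs. If the total-mass condition is read literally, the $\sqrt K$ guarantees of Jin et al. (2020) and He et al. (2023) for arbitrary initial states fail. Their guarantees at scale $B=1$ are unaffected.

For constant $C$, Theorem 3 improves the coefficient $d^2H^3$ in (1) to $d^2H^{5/2}$ at the same retraining probability. It also removes the term $d^9H^8/\rho$ and all norm bounds. It is weaker than (1) in two respects: it holds in expectation, and it restricts the initial states. By the preceding paragraph, some restriction on the initial states is unavoidable.

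## 7 Conclusion and Discussion

With unknown state set, unbounded scale and smoothly drifting initial states, $\sqrt{K/\rho}$ is the optimal regret for unlearning with retraining probability $\rho$. Subsampling attains this rate, and no learner with bounded KL sensitivity does.

Our bounds differ by polynomial factors in $d$ and $H$, and their dependence on $\rho$ does not match when $C=1$. The lower bounds concern stability of the deployed policies. They do not cover unlearners that often change the policies but do so cheaply, or privacy notions that protect only the executed actions.

## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- Anonymous. Exact unlearning for reinforcement learning in linear MDPs. Submitted to ICLR 2027, 2026.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
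- M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2024.
- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT, 2024.
- R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
- F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Ramsey theorems for trees and a general 'private learning implies online learning' theorem. arXiv:2407.07765, 2024.
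- E. Hazan, Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. JMLR, 2016.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020. arXiv:1907.05388.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.
- T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. ICML, 2026. arXiv:2606.04182.
- R. Shariff, O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
- E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
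- X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

## A Auxiliary Results

### A.1 Existence of frames

Frames are the volumetric spanners of Hazan & Karnin (2016). The following exchange argument is known (Madan et al., 2019; Bhaskara et al., 2023).

**Lemma 1.** *Every finite nonempty $Y\subseteq\mathcal X$ is covered by a frame drawn from $Y\times\mathcal A$.*

*Proof.* Work in the span of $\phi(Y\times\mathcal A)$, of dimension $r\le d$. The case $r=0$ is trivial. Choose $\phi_1,\dots,\phi_{2d}$ from $\phi(Y\times\mathcal A)$ to maximize $\det V$, where $V=\sum_i\phi_i\phi_i^\top$.

For any feature $\varphi\in\phi(Y\times\mathcal A)$, put $\psi_i=\phi_i^\top V^{-1}\varphi$ and $t=\varphi^\top V^{-1}\varphi$. Then $\varphi=\sum_i\psi_i\phi_i$ and $\|\psi\|_2^2=t$. Exchanging $\phi_i$ for $\varphi$ multiplies the determinant by
$$(1+t)(1-\phi_i^\top V^{-1}\phi_i)+\psi_i^2\le1 .$$
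Summing over $i$ gives $(1+t)(2d-r)+t\le2d$. Hence $t\le r/(2d-r+1)\le1$. □

### A.2 Compression under a density bound

The next lemma combines sample compression (Littlestone & Warmuth, 1986) with a change of measure. Put
$$\Gamma=2dK,\qquad\beta=4d+4d\log(\Gamma K|\mathcal A|)+4\log K=\mathcal O(d\iota).$$

**Lemma 2.** *Let $X_1,\dots,X_T$, with $T\le K$, be states generated by a sequential process. Suppose that, given any past, $X_t$ has law $p_t\le\Gamma\nu$, where $\nu$ is a fixed probability measure. With probability at least $1-K^{-2}$, the following holds for all $t\le T$. Every frame $F$ whose states are among $X_1,\dots,X_t$, and which leaves at most $d$ of these $t$ observations uncovered, satisfies*
$$\sum_{i\le t}p_i(U(F))\le\beta.$$

*Proof.* Fix the $2d$ indices and $2d$ actions that specify the frame, and let $I$ be the set of indices. There are at most $(K|\mathcal A|)^{2d}$ choices. Let $\widetilde{\mathbb P}$ be the law of the modified process in which $X_i$ is drawn from $\nu$ for each $i\in I$. Then $\mathrm d\mathbb P/\mathrm d\widetilde{\mathbb P}\le\Gamma^{2d}$.

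Under $\widetilde{\mathbb P}$, the states with indices in $I$ can be drawn before the process begins. Condition on them, so that $U=U(F)$ is fixed. Since $1-(1-e^{-1})p\le e^{-p/2}$, the process
$$\exp\sum_{i\le t,\ i\notin I}\Big(\tfrac12p_i(U)-\mathbf 1\{X_i\in U\}\Big)$$
is a nonnegative supermartingale. Put $x=2d\log(\Gamma K|\mathcal A|)+2\log K$. By the maximal inequality, the exponent ever exceeds $x$ with $\widetilde{\mathbb P}$-probability at most $e^{-x}$.

Returning to $\mathbb P$ and taking a union bound gives failure probability at most $K^{-2}$. Outside the failure event, $\sum_{i\le t}p_i(U)\le|I|+2(x+d)\le\beta$. □

### A.3 An $\ell_1$ potential bound

Inequalities of the following kind appear in Liu et al. (2022). We give a proof by volumes.

**Lemma 3.** *Let $r\le d$, $y_t\in[-2,2]^r$ and $v_t\in[0,1]^r$. If $\sum_{i<t}|\langle y_i,v_t\rangle|\le\beta$ for all $t\le T$, then*
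$$\sum_{t\le T}\langle y_t,v_t\rangle\le(2d+\beta)\,d\log_2(T+1).$$

*Proof.* Define the symmetric convex body $Z_t=[-2,2]^r+\sum_{i<t}[-y_i,y_i]$. Let $\gamma_t\in[0,1]$ be the least number with $y_t\in\gamma_tZ_t$. Then
$$\langle y_t,v_t\rangle\le\gamma_t\max_{z\in Z_t}\langle z,v_t\rangle\le\gamma_t(2d+\beta).$$

Suppose $y_t\ne0$, and measure lengths in units of $\|y_t\|_2$. By symmetry and convexity, each chord of $Z_t$ parallel to $y_t$ has length at most $2/\gamma_t$. Passing to $Z_{t+1}$ lengthens each such chord by $2$. Thus $\mathrm{vol}(Z_{t+1})\ge(1+\gamma_t)\mathrm{vol}(Z_t)$, which also holds when $y_t=0$. Since $Z_{T+1}\subseteq(T+1)Z_1$,
$$\sum_t\gamma_t\le\sum_t\log_2(1+\gamma_t)\le d\log_2(T+1).\qquad\square$$

### A.4 The base learner

We use Theorem 3.1 of Jin et al. (2020). Consider a linear MDP of dimension $D$ and scale at most $1$, with arbitrary initial states. Fix $n\ge1$ and $p\in(0,1)$, and put $\iota'=\log(2DnH/p)$. Run LSVI-UCB with regularizer $1$ and bonus coefficient $c_0DH\sqrt{\iota'}$, where $c_0$ is a universal constant. With probability at least $1-p$, its regret over $n$ episodes is $\mathcal O(D^{3/2}H^2\iota'\sqrt n)$.

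Our surrogate features depend on the stage. The proof of that theorem runs a separate regression at each stage and applies unchanged. To use its literal statement instead, include the stage in the state and stack the $H$ feature maps. This costs a factor $H^{3/2}$ in Theorem 3 and does not affect Corollary 2.

**Lemma 4.** *Run LSVI-UCB in a surrogate MDP with $D=2d+1$ and $\iota'=\log(2DHK^4)$. With probability at least $1-K^{-2}$, its regret after $n$ episodes is at most $a_0\sqrt n$ for all $n\le K$, where $a_0=\mathcal O(d^{3/2}H^2\iota)$.*

*Proof.* Apply the theorem for each $n$ with $p=n/K^4$. All these applications prescribe the same algorithm, and their failure probabilities sum to at most $K^{-2}$. □

## B Proof of Theorem 1

We first reduce regret to the prediction of signs, and then bound how well a stable learner predicts one sign. Appendix C uses both steps as well.

### B.1 From regret to prediction

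Draw $\sigma$ uniformly in the family of Section 4. An *idle* user starts and remains at $x_-$. An *active* user with index $(\ell,i)$ starts at $s_{\ell,i}$ and carries a label $Y\in\{-1,1\}$. Given $\sigma$, labels are independent, with $\Pr(Y=1)=\frac12+\langle s_{\ell,i},w\rangle$. The user moves to $x_+$ if the first action equals $Y$, and to $x_-$ otherwise. This reproduces the transitions of the MDP.

A *configuration* $\omega=(\omega_1,\dots,\omega_k)$ declares each of the first $k$ users idle or gives it an index $(\ell_j,i_j)$, with user $k$ active. Its *advantage* is
$$\alpha(\omega)=\mathbb E\big[\sigma_{\ell_k,i_k}\,\pi_1^k(s_{\ell_k,i_k})\big],$$
where $\pi_1^k(s)$ is the first action of $\pi^k$ from $s$. The expectation is over $\sigma$, the labels and the learner. The first action in episode $k$ is wrong with probability $(1-\alpha(\omega))/2$. The law of $\pi^k$ depends only on users $1,\dots,k-1$. When applying stability, we may therefore take all later users to be idle.

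Divide the episodes into $J$ blocks of length $n=\lfloor K/J\rfloor$. In block $b$, each user is independently active with probability $p$. An active user's index is drawn, independently of $\sigma$, from a distribution $\lambda_b$. Leftover episodes use the law of the last block.

For each $\sigma$, all initial-state laws are dominated by one measure of total mass $1-p+Jp$. They are therefore $C$-smooth if $(J-1)p\le C-1$. Suppose also that
$$\mathbb E[\alpha(\omega_1,\dots,\omega_k)\mid\text{user }k\text{ is active}]\le\tfrac12\quad\text{for all }k\le Jn.\tag{3}$$
Proposition 1 and averaging then give a choice of $\sigma$ with
$$\mathbb E\,\mathrm{Regret}(K)\ge(H-1)Jnp/12.\tag{4}$$

**Lemma 5 (Choice of schedule).** *Let $q\ge1/8$ and $\bar J\in\{1,2,\dots\}\cup\{\infty\}$. There are $J\le\min\{K,\bar J\}$ and $p\in(0,1]$ with $(J-1)p\le C-1$, $np\le q$ and*
$$Jnp\ge\tfrac18\min\big\{K,\ q+\sqrt{(C-1)qK},\ q\bar J\big\}.$$

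*Proof.* Let $x=\sqrt{(C-1)K/q}$ and $J=\min\{\lfloor x\rfloor+1,K,\bar J\}$. Take $p=\min\{1,(C-1)/(J-1),q/n\}$, omitting the middle term if $J=1$. Since $Jn\ge K/2$,
$$Jnp\ge\min\Big\{\frac K2,\ \frac{(C-1)K}{2(J-1)},\ qJ\Big\}.$$
If $J\ge2$, then $1\le J-1\le x$, so the middle term is at least $qx/2\ge q(1+x)/4$. Also $qJ\ge\min\{q(1+x)/2,K/8,q\bar J\}$. □

### B.2 Flipping one sign

**Lemma 6.** *Let $\omega_k=(\ell,i)$, and suppose that no earlier user has coordinate $i$ and level above $\ell$. For a $\rho$-TV-stable learner,*
$$|\alpha(\omega)|\le\frac\rho2\sum_{j<k:\ i_j=i}4^{\ell_j-\ell}.$$

*Proof.* Fix all signs except $\sigma_{\ell,i}$. Flipping this sign changes none of the first $k$ initial states. By (2), it changes the label probability of user $j$ by $\frac124^{\ell_j-\ell}$ if $i_j=i$, and not at all otherwise.

Couple the labels maximally and replace the differing users one at a time. Each replacement moves the law of $\pi^k$ by at most $\rho$ in total variation. So the two laws of $\pi_1^k(s_{\ell,i})$ are at distance at most the stated bound. Given the other signs, the advantage is half the difference of the means of these laws, and its absolute value is at most their distance. □

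*Proof of Theorem 1.* Apply Lemma 5 with $q=m/(2\rho)$ and $\bar J=\lfloor\log_4B\rfloor$. Set $L=J$, so that the scale is at most $B$. Let $\lambda_b$ be uniform on $\{(b,i):i\in[m]\}$.

Levels never decrease over time, so Lemma 6 applies to every active user. Each index occurs at most $np/m$ times in expectation before episode $k\le Jn$. The conditional advantage is therefore at most
$$\frac\rho2\cdot\frac{np}m\cdot\frac43\le\frac13 .$$
Thus (3) holds. The theorem follows from (4), $m\ge d/4$ and $H-1\ge H/2$. □

## C Proof of Theorem 2

The proof has three steps. We find levels on which the advantage depends, up to a small error, only on their order. We then bound the effect of exchanging two neighboring levels. Finally, we run the schedule of Appendix B on these levels.

Take $J$ and $p$ from Lemma 5 with $q=m/(8\delta)$ and $\bar J=\infty$. Put $\eta=1/(20K)$, and choose positive integers $D,g,M$ with
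$$e^\varepsilon/\sqrt D\le\eta,\qquad K4^{-g}\le\eta,\qquad M\ge\max\{K^2/\eta,\ K+2^{D+1}\}.$$

### C.1 A homogeneous set of levels

Consider configurations of length at most $K$ whose levels are distinct. The *type* of a configuration records its length, its idle positions, its coordinates and the relative order of its levels. The number of types is finite and does not depend on $L$.

For $r\le K$, an $r$-element set of levels and a type with $r$ active users determine a configuration. Color the set by the list of values $\lfloor\alpha(\omega)/\eta\rfloor$ over all such types. The number of colors is bounded independently of $L$.

Ramsey's theorem states that, for given $r$, number of colors and target size, every coloring of the $r$-subsets of a large enough finite set is constant on the $r$-subsets of some set of the target size. Apply it successively for $r=1,\dots,K$, starting with the multiples of $g$ in $[L]$. For large enough $L$, we obtain a set $G$ of $JmM$ multiples of $g$ on which $\alpha$ varies by at most $\eta$ within each type.

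For each type $\mathsf t$, fix one configuration of that type with levels in $G$, and denote its advantage by $\bar\alpha(\mathsf t)$.

### C.2 Exchanging neighboring levels

**Lemma 7.** *Let $\mathsf t_+$ be a type of length $k$ in which the level of a user $j<k$ is immediately above that of user $k$. Let $\mathsf t_-$ result from exchanging these two levels. Then*
$$|\bar\alpha(\mathsf t_+)-\bar\alpha(\mathsf t_-)|\le2\delta+4\eta.$$

*Proof.* Choose levels $u_0<v_1<u_1<\dots<v_{2^D-1}<u_{2^D-1}$ in $G$. Give the active users other than $j$ and $k$ fixed levels in $G$ outside this range, as prescribed by the two types. This is possible because $|G|\ge K+2^{D+1}$.

Let $I$ be uniform on $\{0,\dots,2^D-1\}$ and independent of $\sigma$. Binary search for $u_I$ compares it with levels $v_{(1)},\dots,v_{(D)}$. The outcomes $\zeta_r=\mathrm{sign}(u_I-v_{(r)})$ are independent uniform signs, and $v_{(r)}$ is determined by $\zeta_1,\dots,\zeta_{r-1}$. With $i=i_k$, define
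$$W=\sum_{r=1}^D\zeta_r\,\sigma_{v_{(r)},i}\,\pi_1^k(s_{v_{(r)},i}).$$

In a first experiment, give user $j$ the level $u_I$. Conditionally on $I$, the $r$-th summand has mean $\zeta_r\alpha(\omega)$ for a configuration $\omega$ of type $\mathsf t_{\zeta_r}$. Hence
$$\mathbb E|W|\ge|\mathbb EW|\ge D\Big(\tfrac12|\bar\alpha(\mathsf t_+)-\bar\alpha(\mathsf t_-)|-\eta\Big).$$

In a second experiment, give user $j$ the level $u_0$, whatever the value of $I$. Now $(\sigma,\pi^k)$ is independent of $I$. Conditionally on this pair, the summands are martingale differences of absolute value one. Hence $\mathbb E_0|W|\le\sqrt D$.

Couple the experiments so that $I$, $\sigma$ and all users other than $j$ agree. Condition on these variables and on both versions of user $j$. Then $|W|$ is the same function of $\pi^k$ in both experiments, with values in $[0,D]$, and the user sequences differ in at most one position. Apply stability to the events $\{|W|>x\}$, integrate over $x\in[0,D]$, and remove the conditioning:
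$$\mathbb E|W|\le e^\varepsilon\,\mathbb E_0|W|+\delta D\le(\eta+\delta)D .$$
Comparing the two bounds on $\mathbb E|W|$ proves the lemma. □

### C.3 Completing the proof

*Proof of Theorem 2.* Split $G$ into consecutive groups $G_{b,i}$ of size $M$, ordered lexicographically by $(b,i)\in[J]\times[m]$. Under $\lambda_b$, draw a uniform coordinate $i$ and then a uniform level in $G_{b,i}$.

Condition on user $k\le Jn$ being active. The levels of the active users among the first $k$ are distinct except with probability $K^2/M\le\eta$. Suppose they are distinct. Let $N$ count the earlier users in the same group as user $k$ whose level is higher. These users all belong to the current block, so $\mathbb EN\le np/m\le1/(8\delta)$.

Move user $k$ above these users by $N$ neighboring exchanges. In the resulting type, every earlier user with the same coordinate has a lower level, because earlier blocks use lower groups. Distinct levels in $G$ differ by at least $g$, and every learner is $1$-TV-stable. Lemma 6 therefore gives $|\bar\alpha|\le K4^{-g}\le\eta$ for this type. By homogeneity, Lemma 7 and $N\le K-1$,
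$$\alpha(\omega)\le2\eta+N(2\delta+4\eta)\le2\delta N+4K\eta .$$

Including the event of a repeated level, the conditional advantage is at most $\frac14+5K\eta=\frac12$. Thus (3) holds, and (4) with Lemma 5 proves the theorem. □

*Proof of Corollary 1.* Let the KL sensitivity be $\kappa<\infty$, and put $\Lambda=\log(\mathrm dP/\mathrm dP')$. The negative part of $\Lambda$ has $P$-mean at most $1$. Markov's inequality gives $P(\Lambda>\varepsilon)\le(\kappa+1)/\varepsilon$. Since $P(E)\le e^\varepsilon P'(E)+P(\Lambda>\varepsilon)$, the learner is $(K(\kappa+1),1/K)$-stable. Apply Theorem 2 with $C=1$.

Appendix B of Anonymous (2026) bounds the KL sensitivity of its learner on all user sequences. The only normalization used in that bound is $\|\phi\|_2\le1$, which holds on all of $\mathcal X$. □

## D Regret Analysis and Proof of Theorem 3

We first analyze one local learner. We then count the episodes that CORE assigns to each height. The last step accounts for subsampling.

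### D.1 One local learner

In this subsection, LOCAL$(F_1)$ receives a fixed sequence of $n\le K$ initial states covered by $F_1$.

**Lemma 8 (Number of escapes).** *The number $N$ of escapes satisfies $\mathbb EN\le\bar N$, where $\bar N=\mathcal O(d^2H\iota^2)$.*

*Proof.* Fix $h\ge2$. The measures $P_{h-1}(\cdot\mid s,a)$, for $(s,a)\in\mathcal S\times\mathcal A$, form a bounded set whose span has dimension $r\le d$. Choose members $Q_1,\dots,Q_r$ whose absolute determinant, in a fixed basis, is at least half the supremum. By Cramer's rule, every member is a combination of $Q_1,\dots,Q_r$ with coefficients in $[-2,2]$. In particular, every member is at most $2d$ times the average of the $Q_i$. These measures are used only in the analysis.

Let $X_t$ be the stage-$h$ state in episode $t$. Let $p_t$ be its law given everything before it, and let $y_t\in[-2,2]^r$ be the coefficient vector of $p_t$. Let $U_t$ be the set left uncovered by the frame $F_h$ in force during episode $t$. With $v_t=(Q_1(U_t),\dots,Q_r(U_t))$, we have $p_i(U_t)=\langle y_i,v_t\rangle$.

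When $F_h$ was built, it covered all earlier stage-$h$ states, and fewer than $d$ escapes have occurred since. On the event of Lemma 2, it follows that $\sum_{i<t}p_i(U_t)\le\beta$ for all $t$. This also holds while the frame is empty, because then $t\le d$.

Lemma 3 now applies, and the failure event contributes at most $nK^{-2}\le1$. Therefore
$$\mathbb E\sum_t\mathbf 1\{X_t\in U_t\}=\mathbb E\sum_tp_t(U_t)\le(2d+\beta)\,d\log_2(K+1)+1 .$$
Summing over $h$ completes the proof. □

**Lemma 9 (Local regret).** *The expected regret of LOCAL$(F_1)$ is at most $a_1\sqrt n$, where $a_1=\mathcal O(d^2H^{5/2}\iota^2)$.*

*Proof.* Write $\overline V$ for values in the current surrogate. Under any policy, the surrogate return is at least the real return. The two agree unless the episode escapes. Thus
$$V_1^\star(s)-V_1^\pi(s)\le\overline V_1^\star(s)-\overline V_1^\pi(s)+H\Pr\nolimits^\pi(\text{escape}\mid s).$$

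At most $1+N/d$ copies of LSVI-UCB are started, and at most $n$ of them receive an episode. Conditionally on the history at its start, each copy runs in a fixed surrogate until it is stopped. Lemma 4 holds for all run lengths simultaneously, so it applies at this stopping time.

The probability that Lemma 4 fails for some copy is at most $nK^{-2}$. This event contributes at most $H$ to the expected regret. By Cauchy–Schwarz over the copies and Jensen's inequality, the expected regret is at most
$$a_0\sqrt{n(1+\bar N/d)}+H+H\min\{n,\bar N\}.$$
Use $\min\{n,\bar N\}\le\sqrt{n\bar N}$ and substitute the bounds on $a_0$ and $\bar N$. □

### D.2 The tree of learners

Let CORE run for $T\le K$ episodes under Assumption 2, and put $y=\sqrt{C\beta T}$.

**Lemma 10 (Uncovered initial states).** *If $C\le T$, then for every $j\ge0$,*
$$\mathbb E\sum_{t\le T}\mathbf 1\{s_1^t\in U(F^{(u_j(t))})\}\le C2^j+3y.$$

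*Proof.* Write $f_t=\mathrm d\nu_t/\mathrm d\nu\le C$, $\Phi_u=\sum_{i\le u}f_i$ and $U_u=U(F^{(u)})$. The expectation in the lemma equals $\mathbb E\sum_t\int_{U_{u_j(t)}}f_t\,\mathrm d\nu$. With $u=u_j(t)$, we have pointwise
$$\mathbf 1_{U_u}f_t\le f_t\mathbf 1\{\Phi_u<y\}+\frac Cy\mathbf 1_{U_u}\Phi_u .$$

At a given state, let $t^*$ be the last $t\le T$ with $\Phi_{u_j(t)}<y$. The first terms sum to $\Phi_{t^*}\le y+C2^j$.

On the event of Lemma 2, $\int_{U_u}\Phi_u\,\mathrm d\nu\le\beta$ for every $u$. On that event, the integrals of the second terms sum to at most $C\beta T/y=y$. The failure event contributes at most $TK^{-2}\le y$. □

**Proposition 2.** *The expected regret of CORE over $T\le K$ episodes is at most $a_2\sqrt{CT}$, where $a_2=\mathcal O(d^2H^{5/2}\iota^3)$.*

*Proof.* If $C>T$, the bound $HT$ suffices. Otherwise $C\le y$. Let $j^*$ be the least $j\ge0$ with $C2^j\ge y$, so that $C2^{j^*}\le2y$.

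An episode with height below $j^*$, or with no height, is not covered by $F^{(u_{j^*}(t))}$. By Lemma 10, there are at most $5y$ such episodes in expectation. Their regret is at most $5Hy$.

Now fix $j\ge j^*$. An episode of height $j$ is not covered by $F^{(u_{j+1}(t))}$. The expected number of such episodes is therefore at most $C2^{j+1}+3y\le5C2^j$. They are shared among at most $T/2^j$ local learners, because the interval that starts at $0$ has an empty frame.

Condition on all initial states. This fixes the first-stage frames and the assignment of episodes, so Lemma 9 applies to each local learner. Cauchy–Schwarz and Jensen's inequality bound the expected regret at height $j$ by
$$a_1\sqrt{(T/2^j)\cdot5C2^j}=a_1\sqrt{5CT}.$$
At most $1+\log_2T$ heights occur. Adding their contributions to $5Hy$ proves the claim. □

### D.3 Proof of Theorem 3

*Exactness, stability and cost.* Given the bits $\xi$, Algorithm 3 is a deterministic function of the selected users. It is defined on every user sequence, whether or not the sequence comes from an MDP. Algorithm 4 returns the output of Algorithm 3 on the modified sequence with the same bits. The bits are independent of the users, so the unlearner is exact.

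The output can change only when $\xi_k=1$, which has probability $\rho$. This proves $\rho$-TV stability. The expected number of oracle calls is $\rho(1+\rho(K-k))\le\rho+\rho^2K$.

*Regret.* Let $\Delta_k=V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)$. The bit $\xi_k$ is independent of $(\pi^k,s_1^k)$, so $\mathbb E[\xi_k\Delta_k]=\rho\,\mathbb E\Delta_k$.

Conditionally on all bits, the selected users are independent and satisfy Assumption 2. The sum $\sum_k\xi_k\Delta_k$ is then the regret of CORE over $T=\sum_k\xi_k$ episodes. Proposition 2 and $\mathbb ET=\rho K$ give
$$\mathbb E\,\mathrm{Regret}(K)=\frac1\rho\,\mathbb E\sum_k\xi_k\Delta_k\le\frac{a_2}\rho\,\mathbb E\sqrt{CT}\le a_2\sqrt{\frac{CK}\rho}.\qquad\square$$
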